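# A Cholesky-Type Proof of the Rank Bound for the SDP Relaxation of Contingency-Constrained Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the semidefinite programming (SDP) relaxation of the security-constrained optimal power flow (SCOPF) problem. Madani, Ashraphijuo and Lavaei showed that their matrix completion algorithm turns any solution of the relaxation, or of its decomposed form, into a solution whose rank is at most the largest rank on a bag of a tree decomposition. Hence, if the relaxation has a solution, it has one of rank at most the treewidth of the network plus one. We give a simpler proof of this theorem. Two overlapping bags are factored together by Cholesky elimination, with pivots taken in the overlap first. The two factors then agree on the overlap automatically. The existence of the completion rests only on the Cauchy–Schwarz inequality, with no unitary alignment of Gram factors and no rank formula for Schur complements. Choosing eigenvectors as pivots reproduces the published algorithm exactly, so the theorem is obtained in full, including complex data and singular overlaps.

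## I. INTRODUCTION

The optimal power flow problem asks for the cheapest operating point of a power network. Its security-constrained version also requires the network to remain operable after each outage in a given list. Both problems are quadratic in the bus voltages, and replacing the products of voltages by the entries of a positive semidefinite matrix gives an SDP relaxation [1], [2], [3]. Voltages can be read off from a rank-1 solution, so it is natural to ask how small the rank can be made. Theorem 2 of [3] answers this with an algorithm that merges the bags of a tree decomposition without raising the largest bag rank.

The underlying completion problem has a long history. The paper [4] shows that a partial matrix with a chordal pattern and positive semidefinite clique blocks has a positive semidefinite completion. The least rank of such a completion is the largest rank of a clique block [5], and algorithms attaining it are given in [6], [7]. The essential case is that of two overlapping blocks, which [3] treats through generalized Schur complements. The simplest treatment known to us is the Gram argument recorded in [8, Lemma 2] (see also [9, Lemma 9]). It factors the two blocks separately and then rotates one factor to match the other on the overlap, using the theorem that two families of vectors with the same Gram matrix differ by a unitary map.

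In this paper, we show that the rotation can be dropped. A Cholesky step with a pivot in the overlap produces the same overlap entries in both blocks. Once the overlap has been eliminated, every further step produces zeros there. Thus the usual proof that one positive semidefinite matrix can be factored also glues two of them. Since the pivots are otherwise free, the same argument covers the update formula of [3], which the Gram argument does not address.

Neither the theorem nor the elimination step is new. The step is the semidefinite case of Wedderburn's rank reduction, whose relation to the Cholesky and spectral factorizations is explained in [10]. The closest precedents for our use of it are [8, Lemma 6] and [9, Lemma 13 and Remark 14], which eliminate a vertex adjacent to all others in a partial matrix. Both papers use that step for cones over graphs and use rotations for gluing. Our observation is that every shared index of two bags is such a vertex, so that elimination alone suffices.

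*Notations:* $\mathbb H^N$ is the set of $N\times N$ Hermitian matrices, and $\mathbf W\succeq0$ says that $\mathbf W$ is positive semidefinite. We write $(\cdot)^*$ for the conjugate transpose and $(\cdot)^+$ for the Moore–Penrose pseudoinverse. The $a\times b$ matrix $\mathbf I_{a\times b}$ has ones on its main diagonal and zeros elsewhere. The submatrix with rows $\mathcal S_1$ and columns $\mathcal S_2$ is $\mathbf W\{\mathcal S_1,\mathcal S_2\}$, and $\mathbf W\{\mathcal S\}=\mathbf W\{\mathcal S,\mathcal S\}$ is the *block* of $\mathcal S$. Empty blocks are allowed and count as zero.

## II. PROBLEM FORMULATION

Let the network have buses $1,\dots,n$, line set $\mathcal L$, line admittances $y_{lm}$ and loads $S_{D_k}$. In scenario $r\in\{0,\dots,c\}$, the lines in service form a set $\mathcal L^{(r)}\subseteq\mathcal L$. Scenario $0$ is the base case, with $\mathcal L^{(0)}=\mathcal L$.

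Put $N=n(c+1)$. For $\mathbf W\in\mathbb H^N$, let $\mathbf W^{(r)}$ be the block of $\{rn+1,\dots,rn+n\}$. The line flows and generator outputs are

$$
S^{(r)}_{lm}=\big(W^{(r)}_{ll}-W^{(r)}_{lm}\big)y_{lm}^*,\qquad
S^{(r)}_{G_k}=S_{D_k}+\sum_{l}S^{(r)}_{kl}, \tag{1}
$$

where the sum runs over the neighbors of bus $k$ in scenario $r$.

**Relaxed SCOPF:** Given convex costs $f^{(r)}_k:\mathbb R\to\mathbb R$, minimize

$$
\sum_{r=0}^{c}\sum_{k=1}^{n} f^{(r)}_k\big(\operatorname{Re}S^{(r)}_{G_k}\big) \tag{2}
$$

subject to $\mathbf W\in\mathcal F$ and $\mathbf W\succeq0$.

Here $\mathcal F$ is the closed set defined by the operating limits [3, (5c)–(5j)]. These bound the generator outputs, the squared voltage magnitudes $W^{(r)}_{kk}$, the line angles and the line flows, as well as the changes of outputs and squared magnitudes from the base case. The theorem uses just one property of this model:

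**(P)** The cost of $\mathbf W$ and its membership in $\mathcal F$ depend only on its diagonal and on the entries $W^{(r)}_{lm}$ for which $l$ and $m$ are joined by a line.

A *solution* of a problem always means an optimal point.

## III. LOW-RANK SDP SOLUTIONS

This section recalls the decomposed problem, glues two bags by elimination, and then proves the theorem.

### A. Decomposition of the relaxation

**Definition 1** (Treewidth). *A tree decomposition of a graph is a tree whose nodes are nonempty sets of vertices, called bags, such that:*

1. *every vertex lies in a bag, and the two ends of every edge lie in a common bag;*
2. *the bags containing any given vertex form a connected subtree.*

*The treewidth is the least $t$ for which there is a tree decomposition with at most $t+1$ vertices in each bag.*

Fix a tree decomposition of the base-case network. For each scenario $r$, take a copy in which all indices are increased by $rn$. Joining the copies into one tree gives a tree decomposition of the disjoint union of the $c+1$ scenario networks. Let $\mathcal T_C$ be this tree, or any other tree decomposition of that union with the same bags.

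The **decomposed relaxed SCOPF** replaces $\mathbf W\succeq0$ by the constraints $\mathbf W\{\mathcal J\}\succeq0$ for all bags $\mathcal J$ of $\mathcal T_C$. By (P), entries outside the bag blocks play no role in this problem and may be left unspecified.

### B. Joint elimination of two bags

A *pivot* of a matrix $\mathbf P\succeq0$ is a vector $\mathbf z$ with $\mathbf z^*\mathbf P\mathbf z>0$. Its *column* is

$$
\mathbf v=\frac{\mathbf P\mathbf z}{\sqrt{\mathbf z^*\mathbf P\mathbf z}}, \tag{3}
$$

and to *eliminate* it is to replace $\mathbf P$ by $\mathbf P-\mathbf v\mathbf v^*$. When $\mathbf z$ is a coordinate vector, this is an ordinary Cholesky step. The following facts are standard.

**Lemma 1.** *Let $\mathbf P\succeq0$. A zero diagonal entry of $\mathbf P$ lies in a zero row and column, so $\mathbf P$ has a pivot unless $\mathbf P=\mathbf 0$. Eliminating a pivot leaves a positive semidefinite matrix of smaller rank.*

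*Proof.* The Cauchy–Schwarz inequality
$$
|\mathbf w^*\mathbf P\mathbf z|^2\le(\mathbf w^*\mathbf P\mathbf w)(\mathbf z^*\mathbf P\mathbf z)
$$
gives the first claim when applied to coordinate vectors. For a pivot $\mathbf z$, it says that $\mathbf P-\mathbf v\mathbf v^*\succeq0$. This matrix annihilates both $\ker\mathbf P$ and $\mathbf z\notin\ker\mathbf P$, so the rank drops. $\square$

Now let $\mathcal J_x,\mathcal J_y$ be index sets whose blocks $\mathbf P_x=\mathbf W\{\mathcal J_x\}$ and $\mathbf P_y=\mathbf W\{\mathcal J_y\}$ are positive semidefinite. Call $\mathcal S=\mathcal J_x\cap\mathcal J_y$ the *overlap*.

**Joint elimination algorithm:** Repeat the following round until $\mathbf P_x$ and $\mathbf P_y$ are both zero.

- (a) If their common block on $\mathcal S$ is nonzero, choose a pivot of that block, pad it with zeros, and eliminate it in both matrices.
- (b) Otherwise, eliminate an arbitrary pivot in each matrix. A matrix that is already zero is assigned the zero column.

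**Lemma 2.** *Suppose that $\mathbf W\{\mathcal J_x\}$ and $\mathbf W\{\mathcal J_y\}$ are positive semidefinite with rank at most $\rho$. Then joint elimination ends within $\rho$ rounds, and the two columns of round $j$ are restrictions of a single vector $\mathbf v_j$ on $\mathcal J_x\cup\mathcal J_y$. The matrix*

$$
\mathbf M=\sum_j\mathbf v_j\mathbf v_j^* \tag{4}
$$

*is positive semidefinite, has rank at most $\rho$, and agrees with $\mathbf W$ on both blocks.*

*Proof.* In a round of type (a), both columns restrict on $\mathcal S$ to the column of the chosen pivot in the common block. In a round of type (b), the rows indexed by $\mathcal S$ vanish by Lemma 1, so both columns vanish on $\mathcal S$. In either case the columns agree on $\mathcal S$, and hence the two matrices still share their block on $\mathcal S$ after the round.

Each round lowers the rank of each nonzero matrix, so both are zero within $\rho$ rounds. Each original block is then the sum of the terms subtracted from it. $\square$

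For example, take the bags $\{1,2\}$ and $\{2,3\}$ in

$$
\mathbf W=\begin{bmatrix}2&1&?\\1&1&\mathrm i\\?&-\mathrm i&5\end{bmatrix}.
$$

Pivoting on the shared index gives $\mathbf v_1=(1,1,-\mathrm i)^T$ and leaves the diagonal $(1,0,4)$. The next round gives $\mathbf v_2=(1,0,2)^T$. The result is the rank-2 completion with $W_{13}=2+\mathrm i$.

### C. Existence of low-rank solutions

Let $\mathbf W_{\rm ref}$ be a feasible point of the relaxed SCOPF or of its decomposed form. We restate the algorithm of [3].

**Matrix completion algorithm:** Start from $\mathbf W=\mathbf W_{\rm ref}$ and the tree $\mathcal T_C$. While the tree has more than one bag, do the following.

1) Pick a leaf $\mathcal J_x$ and its neighbor $\mathcal J_y$. Put $\mathcal S=\mathcal J_x\cap\mathcal J_y$ and $\mathbf A=\mathbf W\{\mathcal S\}$. For $t\in\{x,y\}$, put $\mathcal D_t=\mathcal J_t\setminus\mathcal S$, $d_t=|\mathcal D_t|$ and $\mathbf B_t=\mathbf W\{\mathcal D_t,\mathcal S\}$.

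2) For $t\in\{x,y\}$, take an eigenvalue decomposition
$$
\mathbf S_t:=\mathbf W\{\mathcal D_t\}-\mathbf B_t\mathbf A^+\mathbf B_t^*=\mathbf Q_t\mathbf\Lambda_t\mathbf Q_t^*, \tag{5}
$$
with $\mathbf Q_t$ unitary and the eigenvalues in descending order. Set
$$
\mathbf W\{\mathcal D_y,\mathcal D_x\}:=\mathbf B_y\mathbf A^+\mathbf B_x^*+\mathbf Q_y\sqrt{\mathbf\Lambda_y}\,\mathbf I_{d_y\times d_x}\sqrt{\mathbf\Lambda_x}\,\mathbf Q_x^*, \tag{6}
$$
and set $\mathbf W\{\mathcal D_x,\mathcal D_y\}$ to its conjugate transpose.

3) Delete the leaf and replace $\mathcal J_y$ by $\mathcal J_x\cup\mathcal J_y$.

The final matrix is denoted by $\mathbf W_{\rm opt}$. The next statement contains [3, Theorem 2].

**Theorem 1.** *Let $\mathbf W_{\rm ref}$ be feasible for the relaxed or the decomposed relaxed SCOPF, and let*

$$
\rho=\max\big\{\operatorname{rank}\mathbf W_{\rm ref}\{\mathcal J\}\;:\;\mathcal J\text{ is a bag of }\mathcal T_C\big\}.
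$$

*For every choice of leaves and eigenvectors, the algorithm is well defined. Its output $\mathbf W_{\rm opt}$ has rank $\rho$, is feasible for the relaxed SCOPF, and has the same cost as $\mathbf W_{\rm ref}$. If $\mathbf W_{\rm ref}$ is a solution of either problem, then $\mathbf W_{\rm opt}$ is a solution of the relaxed SCOPF.*

*Proof.* We first show that, when the two bag blocks are positive semidefinite, Step 2 is joint elimination with eigenvectors as pivots.

Write $\mathbf A=\sum_{j=1}^a\alpha_j\mathbf z_j\mathbf z_j^*$ with $\alpha_j>0$ and orthonormal $\mathbf z_j$, and let $\mathbf C=\mathbf W\{\mathcal J_x\cup\mathcal J_y,\mathcal S\}$. Use the pivots $\mathbf z_1,\dots,\mathbf z_a$ in turn. Their columns are $\mathbf v_j=\mathbf C\mathbf z_j/\sqrt{\alpha_j}$. Indeed, an earlier column $\mathbf v_i$ equals $\sqrt{\alpha_i}\,\mathbf z_i$ on $\mathcal S$, so subtracting $\mathbf v_i\mathbf v_i^*$ does not affect products with the padded $\mathbf z_j$. These rounds contribute $\mathbf C\mathbf A^+\mathbf C^*$ to (4) and make the common block zero. By Lemma 1, what remains of the two matrices is $\mathbf S_x\succeq0$ and $\mathbf S_y\succeq0$, padded with zeros. In particular, the square roots in (6) exist.

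Next, on each side $t$, use the columns of $\mathbf Q_t$ in order as pivots, until that side is zero. The positive eigenvalues come first, so by the same orthogonality we obtain the nonzero columns of $\mathbf Q_t\sqrt{\mathbf\Lambda_t}$ in order, followed by zero columns. The two phases therefore contribute exactly the two terms of (6) to $\mathbf M\{\mathcal D_y,\mathcal D_x\}$. Hence Step 2 makes $\mathbf W\{\mathcal J_x\cup\mathcal J_y\}$ equal to $\mathbf M$.

We now claim that, throughout the algorithm, the tree is a tree decomposition whose bag blocks are positive semidefinite with rank at most $\rho$. This holds at the start. By property 2 of Definition 1, an index of $\mathcal D_x$ lies in no bag other than the leaf $\mathcal J_x$. Since $\mathcal D_y$ is disjoint from $\mathcal J_x$, Step 2 alters no current bag block. The merged block is positive semidefinite with rank at most $\rho$ by Lemma 2, and merging adjacent bags preserves both properties of Definition 1. This proves the claim.

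The last bag contains every index, so $\mathbf W_{\rm opt}\succeq0$ and $\operatorname{rank}\mathbf W_{\rm opt}\le\rho$. Each original bag always lies inside a current bag, so its block never changes. Thus the rank is exactly $\rho$, and (P) gives feasibility and equality of costs. Finally, every feasible point of the relaxed problem is feasible for the decomposed problem. If $\mathbf W_{\rm ref}$ is optimal for either problem, no such point can therefore cost less than $\mathbf W_{\rm opt}$. $\square$

Eigenvectors enter the proof only to match formula (6). If Step 2 is replaced by any run of joint elimination, the last two paragraphs of the proof give the same conclusion. With coordinate pivots, the completion then needs only arithmetic operations and square roots.

The consequences drawn in [3] follow directly, as does the equality of optimal values that [3] obtains from [4].

**Corollary 1.** *The relaxed and decomposed relaxed SCOPF problems have the same optimal value. If they are feasible and the upper voltage limits are finite, then the relaxed SCOPF has a solution of rank at most the treewidth of the base-case network plus one. For a tree network, this rank is at most 2.*

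*Proof.* By Theorem 1, the two problems attain the same costs. With finite voltage limits, the inequality $|W_{ij}|^2\le W_{ii}W_{jj}$ shows that the closed feasible set of the relaxed problem is compact. The cost is continuous, so a solution exists. Apply Theorem 1 to it, using a decomposition that attains the treewidth, and bound the rank of each block by its size. $\square$

**Corollary 2.** *The relaxed SCOPF with the added constraint $\operatorname{rank}\mathbf W\le1$ has the same optimal value as the relaxed or decomposed problem with the added constraints $\operatorname{rank}\mathbf W\{\mathcal J\}\le1$ for all bags $\mathcal J$. If the lower voltage limits are positive, "$\le1$" may be replaced by "$=1$" throughout.*

*Proof.* Blocks of a matrix of rank at most 1 have rank at most 1, and Theorem 1 gives the converse passage at equal cost. Positive lower voltage limits make the diagonal positive, which excludes rank 0. $\square$

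The first problem in Corollary 2 is the matrix form of the non-convex SCOPF, with $\mathbf W=\mathbf V\mathbf V^*$ for the stacked voltage vector $\mathbf V$.

## IV. COMPARISON WITH EARLIER PROOFS

The proofs in [3] and [8] and the one above all reduce to the case of two bags. They differ in what that case requires.

*Schur complement proof:* The proof in [3] factors the Schur complement of the merged block and computes the rank of an auxiliary block matrix. It then applies the rank formula for generalized Schur complements three times, and deduces positivity in a separate step. Here positivity and the rank bound are both read off from (4), a sum of at most $\rho$ outer products.

*Gram proof:* The argument in [8, Lemma 2], in its complex form, rests on two results:

- **(F)** A positive semidefinite matrix of rank at most $\rho$ equals $\mathbf E\mathbf E^*$ for some $\mathbf E$ with $\rho$ columns.
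- **(U)** If $\mathbf E$ and $\mathbf F$ have $\rho$ columns and $\mathbf E\mathbf E^*=\mathbf F\mathbf F^*$, then $\mathbf F=\mathbf E\mathbf U$ for some unitary $\mathbf U$ [11, Theorem 7.3.11].

With both results quoted, that argument takes only a few lines. However, (U) is the gluing statement in another form. Together with (F) it yields the two-bag completion, and the converse is also immediate. To see this, glue the blocks

$$
\begin{bmatrix}\mathbf E\mathbf E^*&\mathbf E\\ \mathbf E^*&\mathbf I\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\mathbf F\mathbf F^*&\mathbf F\\ \mathbf F^*&\mathbf I\end{bmatrix},
$$

both of rank $\rho$, along their common corner. The $\rho$-column factor of the completion has row blocks $\mathbf G,\mathbf U_1,\mathbf U_2$ with $\mathbf U_i\mathbf U_i^*=\mathbf I$, $\mathbf G\mathbf U_1^*=\mathbf E$ and $\mathbf G\mathbf U_2^*=\mathbf F$. Hence $\mathbf F=\mathbf E\mathbf U_1\mathbf U_2^*$.

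A complete Gram proof thus consists of a proof of (F), a proof of (U), and the assembly of the rotated factors. Lemmas 1 and 2 are the Cholesky proof of (F) alone, with a rule for ordering the pivots and a two-sentence check that the columns agree. This is the sense in which the present proof is simpler.

## V. CONCLUSIONS

We have reproved the rank theorem of [3] for the SDP relaxation of SCOPF, including its assertion about the output of the matrix completion algorithm. The proof factors two bags together and takes pivots in their overlap first, so that no alignment of factors is needed. Coordinate pivots give a minimum-rank completion by ordinary Cholesky steps, and eigenvector pivots give the algorithm of [3].
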